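\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sh}{\hat{S}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\Rsafe}{R^{\mathrm{safe}}}
\newcommand{\E}{\mathbb{E}}

\title{Safe Exploration in Finite Markov Decision Processes:\\ A Proof by Pigeonhole}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An agent that learns a safety constraint while moving should never violate it, and should still discover everything that it can reach safely. Turchetta, Berkenkamp and Krause gave both guarantees for their \textsc{SafeMDP} algorithm, using more than twenty lemmas and two imported estimates. We give a short, self-contained proof with the same constant. Every iteration before exploration is complete is charged to a single state. By the pigeonhole principle, a long run would measure some state many times while remaining uncertain about it, and a one-dimensional variance calculation rules this out. The printed result needs two small repairs, one to the stopping test and one for very coarse accuracies. A three-state example shows that it is false without them.
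\end{abstract}

\section{Introduction}

A robot on unfamiliar terrain can only measure the places that it visits, and it should only visit places that it knows to be safe and knows how to leave. Such caution might prevent it from ever getting far. The main theorem of Turchetta, Berkenkamp and Krause~\cite[Theorem~1]{TBK} says that it does not. In a finite, deterministic Markov decision process (MDP), with a Gaussian process (GP) model of the constraint, their \textsc{SafeMDP} algorithm stays safe and identifies the safely reachable region within an explicit number of iterations. In this paper, we derive this theorem from a counting argument.

\textbf{Related Work.}
The proof in~\cite{TBK} follows the analysis of \textsc{SafeOpt} by Sui et al.~\cite{Sui}. It cuts time into epochs during which the safe set is constant. Within an epoch, it shows that the set of candidate measurements shrinks, and it imports from~\cite{Sui} a decay rate for their uncertainty. That rate rests on the information-gain bound of Srinivas et al.~\cite{Srinivas} for sums of posterior variances. Finally, it chains the epochs together. The later \textsc{GoOSE} algorithm~\cite{Goose} has a guarantee of the same form.

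The closest later arguments concern other algorithms. Prajapat et al.~\cite{Prajapat} avoid epochs by measuring only where the confidence interval is wide and summing the variances over the whole run. Their bound does not depend on the number of states, and assumes a kernel with $k(s,s)\le1$. Baumann et al.~\cite{Baumann} and Murali et al.~\cite{Murali} replace the GP by a Nadaraya--Watson estimator and count measurements point by point over the whole domain. We also count point by point. For \textsc{SafeMDP}, the count has to include iterations in which no candidate is uncertain but the safe set is still growing.

The confidence intervals in~\cite{TBK} are imported from~\cite[Theorem~6]{Srinivas}. We reprove this result so that nothing is left to a citation. For this we use the error decomposition and determinant calculation familiar from~\cite{Abbasi}, together with the $\cosh$ method of Pinelis~\cite{Pinelis} in the self-normalized form of Martinez-Taboada et al.~\cite{MGR}. We claim no novelty for that part.

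\textbf{Contribution.}
The new step is a rule that charges each iteration to one state, in such a way that a state with several charges was measured, and was still uncertain, at each of them. This rule replaces the epochs, their chaining and the imported decay rate. Given the confidence intervals, the only GP calculation that remains concerns repeated measurements of one scalar, and it needs no normalization of the kernel. We retain the safety induction and the expander inequality of~\cite{Sui,TBK}, and shorten them by writing the algorithm and its goal with one monotone operator.

\section{Problem Statement}
\label{sec:problem}

We use the setting of~\cite{TBK}. The MDP has a finite state space~$\cS$, actions~$\mathcal{A}(s)$, and known transitions~$f(s,a)$. We call $f(s,a)$ a \emph{successor} of~$s$. A \emph{path} moves from states to successors and may have length zero. A state is safe if $r(s)\ge h$, where the threshold~$h$ is known and the function~$r$ is not. Constraints on actions are reduced to this case in~\cite{TBK} by adding states.

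\textbf{Assumptions.}
The following hold throughout.
\begin{itemize}
\item The function $r$ is $L$-Lipschitz for a metric~$d$, and $\|r\|_k^2\le B$ in the reproducing kernel Hilbert space of a positive definite kernel~$k$.
\item The $t$-th measurement is $y_t=r(s_t)+\omega_t$. The noise satisfies $|\omega_t|\le\sigma$ and has mean zero given the history, which includes the choice of~$s_t$.
\item The agent starts at a state $s_0$ in a known set $S_0$ of safe states. There is a path in $S_0$ from any state of $S_0$ to any other.
\end{itemize}
With $\mathbf{K}_t=[k(s_i,s_j)]_{i,j\le t}$, $\mathbf{k}_t(s)=[k(s_i,s)]_{i\le t}$ and $\mathbf{y}_t=[y_i]_{i\le t}$, the GP posterior has mean and variance
\[
\mu_t(s)=\mathbf{k}_t(s)^\top(\mathbf{K}_t+\sigma^2I)^{-1}\mathbf{y}_t,
\qquad
\sigma_t^2(s)=k(s,s)-\mathbf{k}_t(s)^\top(\mathbf{K}_t+\sigma^2I)^{-1}\mathbf{k}_t(s).
\]
The information capacity $\gamma_t$ is the largest mutual information that $t$ measurements can provide in the GP model. That is, it is the maximum of $\frac12\log\det(I+\sigma^{-2}\mathbf{K})$ over the kernel matrices $\mathbf{K}$ of lists of at most $t$ states, with repetitions allowed.

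\textbf{Goal.}
For $X\subseteq Y\subseteq\cS$, define
\[
\Phi(X,Y)=X\cup\{s\in Y \mid s\text{ is a successor of a state in }X\text{, and a path in }Y\text{ leads from }s\text{ to }X\}.
\]
In the notation of~\cite{TBK}, this is $Y\cap R^{\mathrm{reach}}(X)\cap\Rb^{\mathrm{ret}}(Y,X)$, where the last set is obtained by growing the return paths backwards from~$X$, one step at a time. We have $X\subseteq\Phi(X,Y)\subseteq Y$. Moreover, $\Phi$ is monotone in both arguments, since enlarging them invalidates no transition or path. For $\epsilon\ge0$, let
\[
\Rsafe_\epsilon(X)=X\cup\{s\mid\exists s'\in X:\ r(s')-\epsilon-Ld(s,s')\ge h\},
\qquad
R_\epsilon(X)=\Phi\big(X,\Rsafe_\epsilon(X)\big).
\]
The iterates of $R_\epsilon$ from $S_0$ increase, so they reach a fixed point $\Rb_\epsilon(S_0)$. This is the region that is safely reachable at accuracy~$\epsilon$. As $R_\epsilon$ is monotone, the iterates cannot leave a set that $R_\epsilon$ maps into itself:
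\begin{equation}
S_0\subseteq X\ \text{ and }\ R_\epsilon(X)\subseteq X\quad\Longrightarrow\quad\Rb_\epsilon(S_0)\subseteq X.
\label{eq:least}
\end{equation}
Since $R_\epsilon(X)\subseteq R_0(X)$, the choice $X=\Rb_0(S_0)$ shows that $\Rb_\epsilon(S_0)\subseteq\Rb_0(S_0)$. Given $\epsilon>0$, the goal is to find a set between these two while visiting only safe states.

\section{\textsc{SafeMDP} Algorithm}
\label{sec:algorithm}

We recall the algorithm of~\cite{TBK} in this notation.

\textbf{Initialization.}
Let $\Sh_0=S_0$ and $u_0=\infty$. Let $l_0=h$ on $S_0$ and $l_0=-\infty$ elsewhere.

\textbf{Classification.}
Iteration $t\ge1$ first tightens the confidence bounds, with $\beta_t$ as in~\eqref{eq:beta} below:
\[
l_t=\max\{l_{t-1},\,\mu_{t-1}-\sqrt{\beta_t}\,\sigma_{t-1}\},
\qquad
u_t=\min\{u_{t-1},\,\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}\}.
\]
Their width $w_t=u_t-l_t$ is at most $2\sqrt{\beta_t}\,\sigma_{t-1}$. The algorithm then computes
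\[
S_t=\{s\mid\exists s'\in\Sh_{t-1}:\ l_t(s')-Ld(s,s')\ge h\},
\qquad
\Sh_t=\Phi(\Sh_{t-1},S_t).
\]

\textbf{Expanders.}
The candidates for measurement are $G_t=\Sh_t\cap P_t$, where
\[
P_t=\{s\in\cS\mid\exists s'\notin S_t:\ u_t(s)-Ld(s,s')\ge h\}.
\]
For the analysis, we also define the set of \emph{unresolved} states,
\[
U_t=\{s\in P_t\mid w_t(s)>\epsilon\}.
\]
Because $U_t$ is not restricted to $\Sh_t$, it will shrink over the entire run, even while $\Sh_t$ grows.

\textbf{Sampling.}
The agent selects $s_t\in G_t$ with the largest $w_t$, follows a shortest path in $S_t$ from $s_{t-1}$ to $s_t$, and measures there. If $G_t$ is empty, we set $s_t=s_{t-1}$.

\textbf{Termination.}
The pseudocode in~\cite{TBK} exits when no state in $G_t$ has width above~$\epsilon$, that is, when $\Sh_t\cap U_t=\emptyset$. This can be too early (Sec.~\ref{sec:example}). The analysis in~\cite{TBK} lets the loop run on, and so does ours. We also show that it is correct to exit when
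\begin{equation}
\Sh_t\cap U_t=\emptyset\quad\text{and}\quad\Sh_t=\Sh_{t-1}.
\label{eq:stop}
\end{equation}

\section{Theoretical Results}
\label{sec:theory}

We state the results here and prove them in the appendix. For a failure probability $\delta\in(0,1)$, the algorithm uses
\begin{equation}
\beta_t=2B+300\gamma_t\log^3(t/\delta).
\label{eq:beta}
\end{equation}
Both $\gamma_t$ and $\beta_t$ are nondecreasing. Probability enters only through the following known fact~\cite[Theorem~6]{Srinivas}.

\begin{lemma}
\label{lem:confidence}
The event $\cE$ that $l_t(s)\le r(s)\le u_t(s)$ for all $t\ge1$ and $s\in\cS$ has probability at least $1-\delta$.
\end{lemma}

The next lemma holds on every run. It shows in particular that the path to $s_t$ exists, so that the agent is never stuck.

\begin{lemma}
\label{lem:nested}
For all $t\ge1$, we have $\Sh_{t-1}\subseteq\Sh_t\subseteq S_t\subseteq S_{t+1}$ and $U_{t+1}\subseteq U_t$. There is a path in $S_t$ from any state of $\Sh_t$ to any other.
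\end{lemma}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Under the assumptions of Sec.~\ref{sec:problem}, run \textsc{SafeMDP} with $\beta_t$ as in~\eqref{eq:beta}. Let $N=|\Rb_0(S_0)|$ and $C=8/\log(1+\sigma^{-2})$. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] Every state $s$ on the trajectory of the agent satisfies $r(s)\ge h$.
\item[(b)] We have $\Rb_\epsilon(S_0)\subseteq\Sh_T\subseteq\Rb_0(S_0)$ for every integer $T\ge N$ with
\begin{equation}
\frac{T}{\beta_T\gamma_T}\ge\frac{CN}{\epsilon^2},
\label{eq:budget}
\end{equation}
and also for every iteration $T$ at which the test~\eqref{eq:stop} succeeds.
\end{enumerate}
\end{theorem}

Theorem~1 of~\cite{TBK} asserts (a), together with the inclusions in (b) at some $t_0\le t^*$, where $t^*$ is the least integer that satisfies~\eqref{eq:budget}. Whenever $t^*\ge N$, this follows by taking $t_0=t^*$, or the first time that~\eqref{eq:stop} holds if that is earlier.

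The printed statement omits the condition $t^*\ge N$ and is false without it (Sec.~\ref{sec:example}). Thus $t^*$ should be read as the least solution of~\eqref{eq:budget} that is at least~$N$. The original proof needs this reading too, since it allots $N$ epochs of at least one iteration each. The two readings agree unless $\epsilon^2>C\beta_1\gamma_1$. For a kernel with $k(s,s)=1$, this inequality says that $\epsilon$ exceeds the width $2\sqrt{\beta_1}$ of the confidence intervals before any measurement.

\section{Example}
\label{sec:example}

One example shows that both repairs are needed. Let $\cS=\{1,2,3\}$ and $S_0=\{1\}$, and let the agent either stay or move to an adjacent integer. Take the identity kernel matrix, the discrete metric, $r=0$, $B=L=1$, and $h=-(1+\epsilon+\sqrt{\beta_1})$. Then $\Rsafe_\epsilon(S_0)=\cS$, so $\Rb_\epsilon(S_0)=\cS$ and $N=3$. The first iteration gives $l_1(1)=-\sqrt{\beta_1}$, and hence
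\[
S_1=\cS,\qquad\Sh_1=\{1,2\},\qquad G_1=\emptyset.
\]
For every $\epsilon$, the printed stopping test ends the run here, with state~$3$ missing. If $\epsilon^2\ge3C\beta_1\gamma_1$, then $T=1$ satisfies~\eqref{eq:budget}, so the bound without $T\ge N$ fails even if the loop runs on. In both cases the cause is that $\Sh_t$ advances by only one transition per iteration, a delay that is also noted in~\cite{Goose}.

\section{Conclusion}

We proved the safety and exploration guarantees of \textsc{SafeMDP} by charging iterations to states. The proof gives a direct reading of the bound: there are $N$ states, and none receives more than $\max\{1,C\beta_T\gamma_T/\epsilon^2\}$ charges. It applies unchanged to any rule that samples within $\Sh_t$ and selects an expander of width above $\epsilon$ whenever there is one.

\appendix

\section{Preliminary lemmas}

\begin{lemma}
\label{lem:repeat}
If $m\ge2$ and $s$ occurs at least $m$ times among $s_1,\dots,s_t$, then $m\,\sigma_{t-1}^2(s)\le2\sigma^2\gamma_t$.
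\end{lemma}

\begin{proof}
Let $\kappa=k(s,s)$ and $z=m\kappa/\sigma^2$. For any given measurement locations, $\sigma_{t-1}^2(s)$ is a Gaussian conditional variance, so discarding measurements can only increase it. Keep just $m-1\ge m/2$ measurements at~$s$. This gives
\[
m\,\sigma_{t-1}^2(s)\le\frac{m\kappa}{1+(m-1)\kappa/\sigma^2}\le\frac{\sigma^2z}{1+z/2}\le\sigma^2\log(1+z)\le2\sigma^2\gamma_t.
\]
The third inequality is Jensen's inequality for $1/(1+v)$ on $[0,z]$. The last holds because $m\le t$ measurements at $s$ have mutual information $\frac12\log(1+z)$.
\end{proof}

A reader who accepts Lemma~\ref{lem:confidence} from~\cite{Srinivas}, as~\cite{TBK} does, can skip the rest of this section.

\begin{proof}[Proof of Lemma~\ref{lem:confidence}]
Since $\cS$ is finite, we can write $k(s,s')=\phi(s)^\top\phi(s')$ and $r(s)=\phi(s)^\top\theta$ with vectors in $\mathbb{R}^{|\cS|}$ and $\|\theta\|^2\le B$. Put $x_t=\phi(s_t)/\sigma$, $\eta_t=\omega_t/\sigma$, and
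\[
V_t=I+\sum_{i\le t}x_ix_i^\top,\qquad Z_t=\sum_{i\le t}\eta_ix_i,\qquad\|v\|_t^2=v^\top V_t^{-1}v.
\]
By the Woodbury identity, $\sigma_t(s)=\|\phi(s)\|_t$ and
\[
\mu_t(s)=\phi(s)^\top V_t^{-1}\sum_{i\le t}x_iy_i/\sigma=r(s)+\phi(s)^\top V_t^{-1}(Z_t-\theta).
\]
Cauchy--Schwarz gives $(\mu_t(s)-r(s))^2\le(2B+2\|Z_t\|_t^2)\,\sigma_t^2(s)$. As $l_0\le r\le u_0$ and $Z_0=0$, the event $\cE$ holds if $\|Z_{t-1}\|_{t-1}\le\rho_t$ for all $t\ge2$, where $\rho_t^2=150\gamma_t\log^3(t/\delta)$.

Let $z,x$ be fixed Euclidean vectors of lengths $a,b$, and let $\eta\in[-1,1]$ have mean zero. Then $\|z+\eta x\|^2\le a^2+b^2+2\eta\langle z,x\rangle$. The right side lies in $[(a-b)^2,(a+b)^2]$, and its mean is the midpoint of this interval. The function $\cosh\sqrt v=\sum_jv^j/(2j)!$ is increasing and convex for $v\ge0$. Bounding it by its chord gives
\[
\E\cosh\|z+\eta x\|\le\tfrac12\big(\cosh(a-b)+\cosh(a+b)\big)=\cosh a\cosh b\le e^{b^2/2}\cosh a.
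\]
Fix $\lambda>0$. Apply this conditionally to $Z_t=Z_{t-1}+\eta_tx_t$ in the norm $\lambda\|\cdot\|_t$, which is determined by the history before $\eta_t$ is drawn. Since $\|\cdot\|_t\le\|\cdot\|_{t-1}$, the process
\[
\cosh(\lambda\|Z_t\|_t)\exp\Big(-\frac{\lambda^2}{2}\sum_{i\le t}\|x_i\|_i^2\Big)
\]
is a supermartingale that starts at~$1$. By the matrix determinant lemma,
\[
\sum_{i\le t}\|x_i\|_i^2=\sum_{i\le t}\Big(1-\frac{\det V_{i-1}}{\det V_i}\Big)\le\sum_{i\le t}\log\frac{\det V_i}{\det V_{i-1}}=\log\det(I+\sigma^{-2}\mathbf{K}_t)\le2\gamma_t.
\]
Hence $\E\cosh(\lambda\|Z_{t-1}\|_{t-1})\le e^{\lambda^2\gamma_t}$. For $t\ge2$, Markov's inequality with $\lambda=\rho_t/(2\gamma_t)$ yields
\[
\Pr\big(\|Z_{t-1}\|_{t-1}>\rho_t\big)\le2e^{-\rho_t^2/(4\gamma_t)}=2e^{-37.5\log^3(t/\delta)}\le2(\delta/t)^3,
\]
because $37.5\log^22>3$. These probabilities sum to at most~$\delta$.
\end{proof}

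\section{Safety}

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
We have $\Sh_0=S_0\subseteq S_1$, because $l_1\ge h$ on~$S_0$. Suppose that $\Sh_{t-1}\subseteq S_t$. Then $\Sh_{t-1}\subseteq\Sh_t\subseteq S_t$ by the definition of~$\Phi$. Together with $l_{t+1}\ge l_t$, this gives $S_t\subseteq S_{t+1}$, so $\Sh_t\subseteq S_{t+1}$ and the induction continues. The sets $U_t$ shrink because $S_t$ grows while $u_t$ and $w_t$ are nonincreasing.

The paths also exist by induction, starting from the assumption on~$S_0$. Given $s,s'\in\Sh_t$, first return from $s$ to $\Sh_{t-1}$ within~$S_t$. Then travel within $S_{t-1}\subseteq S_t$ to a state of $\Sh_{t-1}$ that equals $s'$ or has $s'$ as a successor, and take that last step if needed.
\end{proof}

\begin{lemma}
\label{lem:safe}
On $\cE$, every state in $S_t$ is safe and $\Sh_t\subseteq\Rb_0(S_0)$, for all $t\ge0$.
\end{lemma}

\begin{proof}
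Both claims hold for $t=0$. For $t\ge1$, each $s\in S_t$ has some $s'\in\Sh_{t-1}$ with
\[
h\le l_t(s')-Ld(s,s')\le r(s')-Ld(s,s')\le r(s).
\]
Thus $s$ is safe, and $S_t\subseteq\Rsafe_0(\Sh_{t-1})$. By monotonicity and induction, $\Sh_t\subseteq R_0(\Sh_{t-1})\subseteq R_0(\Rb_0(S_0))=\Rb_0(S_0)$.
\end{proof}

\section{Completeness}

\begin{lemma}
\label{lem:stop}
On $\cE$, if~\eqref{eq:stop} holds at iteration $t$, then $\Rb_\epsilon(S_0)\subseteq\Sh_t$.
\end{lemma}

\begin{proof}
Write $X=\Sh_t=\Sh_{t-1}$, and suppose that some $s\in\Rsafe_\epsilon(X)$ lies outside~$S_t$. Then $s\notin X$, so there is an $s'\in X$ with
\[
l_t(s')<h+Ld(s,s')\le r(s')-\epsilon\le u_t(s')-\epsilon,
\]
where the first inequality holds because $s\notin S_t$. This shows both $s'\in P_t$ and $w_t(s')>\epsilon$, contrary to $X\cap U_t=\emptyset$. Hence $\Rsafe_\epsilon(X)\subseteq S_t$, and so $R_\epsilon(X)\subseteq\Phi(X,S_t)=X$. Now apply~\eqref{eq:least}.
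\end{proof}

\begin{lemma}
\label{lem:count}
On $\cE$, if $T\ge N$ satisfies~\eqref{eq:budget}, then $\Rb_\epsilon(S_0)\subseteq\Sh_T$.
\end{lemma}

\begin{proof}
Suppose not. Both sets lie in $\Rb_0(S_0)$, so $|\Sh_T|<N$. By Lemmas~\ref{lem:nested} and~\ref{lem:stop}, the test~\eqref{eq:stop} fails at every $t\le T$. We can therefore charge each iteration $t\in\{1,\dots,T\}$ to a state of $\Sh_t$ as follows.
\begin{enumerate}
\item[(i)] If $\Sh_t\cap U_t\neq\emptyset$, charge the measured state $s_t$. It lies in $U_t$ by the sampling rule.
\item[(ii)] Otherwise $\Sh_t\neq\Sh_{t-1}$. Charge any state of $\Sh_t\setminus\Sh_{t-1}$. It lies outside $U_t$.
\end{enumerate}
A state charged under (ii) receives no other charge. Indeed, earlier charges go to states of $\Sh_{t-1}$, and later ones go to states that are in $U_t$ or outside~$\Sh_t$.

By the pigeonhole principle, some $s\in\Sh_T$ receives $m>T/N\ge1$ charges, so all of them are of type~(i). Let $t\le T$ be the last. Then $s$ occurs at least $m\ge2$ times among $s_1,\dots,s_t$, and $\epsilon<w_t(s)\le2\sqrt{\beta_t}\,\sigma_{t-1}(s)$. Lemma~\ref{lem:repeat} and $\log(1+\sigma^{-2})\le\sigma^{-2}$ give
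\[
\frac{T\epsilon^2}{N}<m\epsilon^2<4\beta_t\,m\,\sigma_{t-1}^2(s)\le8\sigma^2\beta_T\gamma_T\le C\beta_T\gamma_T,
\]
which contradicts~\eqref{eq:budget}.
\end{proof}

\section{Main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:confidence}, it suffices to argue on~$\cE$. During iteration~$t$, the agent follows a path in $S_t$, which exists by Lemma~\ref{lem:nested}. Lemma~\ref{lem:safe} gives (a) and the upper inclusion in~(b). Lemmas~\ref{lem:stop} and~\ref{lem:count} give the lower inclusion.
\end{proof}

\end{document}
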